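# The Sample Complexity of Joint Chance-Constrained AC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven methods for chance-constrained optimal power flow (CCOPF) must certify a dispatch from a limited record of forecast errors. The sample sizes in common use come from convex theory and apply only after the AC power flow equations are linearized or relaxed. In this work, we determine how many samples the exact AC problem requires. Consider a network with $N$ buses and lines and $d$ controls. We ask for a dispatch that has violation probability at most $\epsilon$, with confidence $1-\beta$, and costs no more than the best dispatch with violation probability $\alpha<\epsilon$. Outside exponentially extreme parameter ranges, the worst-case sample size is
$$\Theta\!\left(\frac{\epsilon\,[dN+\log(1/\beta)]}{(\epsilon-\alpha)^2}\right).$$
The relative entropy method attains this order, and no method improves on it. The requirement can therefore be quadratic in the system size, whereas it is nearly linear for the DC model. The lower bound holds on planar networks of identical lossless lines with unit voltages and arbitrarily small angle differences. It also holds on radial networks. If a well-conditioned network may exceed its limits by a tolerance $\eta$, the factor $N$ drops to $\log\log(1/\eta)$, up to additive logarithmic terms, and this dependence is also sharp.

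## I. Introduction

Optimal power flow (OPF) selects the cheapest dispatch that respects the physics and the operating limits of a power network. Renewable output is uncertain when the dispatch is chosen, so CCOPF requires all limits to hold simultaneously with probability at least $1-\epsilon$. The distribution of the forecast errors is known only through historical samples. An operator thus needs to know how many samples justify a given reliability, and how to use them with the least conservatism.

For convex problems, the scenario approach gives a distribution-free answer. With $d$ decision variables, $O([d+\log(1/\beta)]/\epsilon)$ samples suffice for confidence $1-\beta$ [3], [4], and some samples can be discarded to lower the cost [4], [5]. These bounds cover the DC model and convex relaxations of the AC model [6], [7]. They do not cover the AC equations themselves. Roald and Andersson [8] point out this gap and use the convex sample size under an assumption of local convexity. Mezghani *et al.* [9] also note it and validate their solutions on fresh Monte Carlo samples.

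Nonconvex theory gives partial answers. The certificates of [10] are available only after the problem has been solved, and those of [11] concern constraints in which the uncertainty enters additively. Luedtke and Ahmed [12] treat Lipschitz constraints with a margin $\eta$, at a price proportional to $d\log(1/\eta)$. Alamo *et al.* [13] treat explicit polynomial constraints through the Vapnik–Chervonenkis (VC) dimension. None of these results says whether AC physics really demands more data than DC physics.

Brock, Zhang, Lavaei and Sojoudi [1], building on Van Parys *et al.* [2], impose the joint chance constraint over a relative entropy ball of radius $r$. They show that this amounts to discarding a prescribed number of the $S$ samples optimally. They state a guarantee with error term $\exp[-rS+o(S)]$ for general continuous constraints and argue that their solution is the least conservative one with that guarantee. For continuous errors, however, the $o(S)$ term is not quantified. It is dropped when the radius is chosen, and the AC response is linearized.

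We identify the missing term for the exact AC model. Our contributions are as follows.

- We prove that the relative entropy solution violates the chance constraint with probability at most $\exp[-rS+O(d(N+\log S))]$ on every AC network with $N$ buses and lines. No convexity, margin or distributional assumption is needed.
- We prove that **every** data-driven method must pay the term $dN$. This is our main result, and it holds even on networks where the DC approximation is arbitrarily accurate. It follows that the relative entropy method is minimax optimal for AC networks, with the optimal coefficient of $\log(1/\beta)$.
- We show that a tolerance $\eta$ on the limits reduces $dN$ to $d\log\log(1/\eta)$ on well-conditioned networks, up to logarithmic terms. The dependence on $\eta$ is exponentially smaller than in [12] and cannot be improved.

Table I compares these results with earlier work.

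**Table I. Sample guarantees available for CCOPF**

| | exact AC response | a priori sample size | matching lower bound for AC |
|---|---|---|---|
| [3]–[7] | ✗ | ✓ | ✗ |
| [9], [10] | ✓ | ✗ | ✗ |
| [12] | with a margin | ✓ | ✗ |
| [1] | ✗ | finite support only | ✗ |
| this work | ✓ | ✓ | ✓ |

Several of our tools are borrowed. The upper bound combines the large ghost sample of Devroye [14], the sign counting of Goldberg and Jerrum [15], and a standard deformation from real algebraic geometry [16]. Repeated folding is a familiar way to make neural networks oscillate [17], and quadratic VC bounds for neural networks [18], [19] inspired our lower bound. Gadgets made of transmission lines have been used to prove NP-hardness of AC feasibility [20], [21]. The new step is to realize repeated folding in a network of identical lines near flat operation. The resulting obstruction is statistical and persists with unlimited computation.

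Section II gives general upper and lower bounds for chance-constrained problems. Section III states the results for AC networks, Section IV constructs the worst-case networks, and Section V concludes. Proofs are in the Appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The maximum norm and its induced matrix norm are denoted by $\|\cdot\|$, and $|z|_{\mathbb T}$ is the distance from $z$ to the nearest integer. The symbols $c$ and $C$ denote positive absolute constants. The binary relative entropy is $\mathrm{kl}(\alpha\|\epsilon)=\alpha\log\frac\alpha\epsilon+(1-\alpha)\log\frac{1-\alpha}{1-\epsilon}$. Throughout, $0\le\alpha<\epsilon\le1/2$ and $0<\beta\le1/4$. In this range,
$$\frac{(\epsilon-\alpha)^2}{2\epsilon}\le \mathrm{kl}(\alpha\|\epsilon)\le\frac{2(\epsilon-\alpha)^2}{\epsilon}.\tag{1}$$

## II. Relative Entropy Approach with Finite Samples

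Let $\mathcal X\subset\mathbb R^d$ be a compact set of decisions, let $g$ be a continuous cost, and let $\Xi$ be a closed set of possible errors. The *secure* pairs form a closed set $\mathcal S\subset\mathcal X\times\Xi$. The *risk* of $x$ under a distribution $\mathbb P$ on $\Xi$ is
$$R_{\mathbb P}(x)=\mathbb P[(x,\xi)\notin\mathcal S].$$
When a tolerance $\eta$ is allowed, a larger closed set $\mathcal S_\eta$ defines the risk $R^\eta_{\mathbb P}$ in the same way. We set $\mathcal S_0=\mathcal S$, and take $\eta=0$ unless stated otherwise.

Let $\hat R(x)$ be the fraction of $S$ independent samples for which $x$ is insecure. The relative entropy solution is
$$\hat X_r\in\arg\min_{x\in\mathcal X}\ g(x)\quad\text{s.t.}\quad \hat R(x)\le\epsilon,\quad \mathrm{kl}(\hat R(x)\|\epsilon)\ge r.\tag{2}$$
The constraint caps the number of violated samples, so (2) is the mixed-integer reformulation of [1, Sec. II]. If (2) is infeasible, we set $\hat X_r=\bot$. This symbol means that no dispatch is certified. It has infinite cost and zero risk.

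**Definition 1.** A *rule* $\tilde X$ is any measurable, possibly randomized, map from the samples to $\mathcal X\cup\{\bot\}$.

- It is *safe* at tolerance $\eta$ if $\mathbb P^S[R^\eta_{\mathbb P}(\tilde X)>\epsilon]\le\beta$ for every $\mathbb P$.
- It is *$\alpha$-efficient* if $\mathbb P^S[g(\tilde X)\le g(x)]\ge1/2$ for every $\mathbb P$ and every $x$ with $R_{\mathbb P}(x)\le\alpha$.

The closer $\alpha$ is to $\epsilon$, the less conservative the rule. The case $\alpha=0$ is the goal of the classical scenario approach. Our bounds are expressed through
$$K:=S\,\mathrm{kl}(\alpha\|\epsilon).$$

For the upper bound, let $\Pi(T)$ be the maximum, over $\xi^1,\dots,\xi^T\in\Xi$, of the number of distinct patterns $\{j:(x,\xi^j)\in\mathcal S\}$ as $x$ ranges over $\mathcal X$.

**Lemma 1.** *Let $r>0$.*

*(i) For every $\mathbb P$, the probability that some feasible point of (2) has risk greater than $\epsilon$ is at most $2e\,\Pi(3S^2)\,e^{-rS}$. This part holds for any Borel set $\mathcal S$.*

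*(ii) If $rS\le K-\log(eS)$, then $\hat X_r$ is $\alpha$-efficient.*

For the lower bound, we use problems in which security is a rapidly oscillating periodic function of the decision.

**Definition 2.** Let $\ell$ be a positive integer, $\zeta=2^{-\ell}$ and $\lambda=\epsilon/2+2\zeta$. Suppose that $g$ is constant and $\mathcal X=\{\delta t:t\in[0,1]^d\}$ for some $\delta>0$. The problem is an *$\ell$-comb* at tolerance $\eta$ if there are a constant $w_0$ and a continuous map $\xi:[0,1]^d\times[0,1]\to\Xi$ such that, with
$$z_t=\varphi+4^\ell\sum_{i\in[d]}(w_0+w_i)\,t_i,\tag{3}$$
the following hold for all $t,w,\varphi$:
$$|z_t|_{\mathbb T}\ge\lambda+\zeta\ \Rightarrow\ (\delta t,\xi(w,\varphi))\in\mathcal S,\qquad |z_t|_{\mathbb T}\le\lambda-\zeta\ \Rightarrow\ (\delta t,\xi(w,\varphi))\notin\mathcal S_\eta .$$

**Lemma 2.** *Let $\ell$ exceed a sufficiently large absolute constant, and let $S\le2^\ell$. If an $\ell$-comb at tolerance $\eta$ admits an $\alpha$-efficient rule that is safe at tolerance $\eta$, then*
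$$K\ge\log(1/\beta)-5\sqrt{\log(1/\beta)}+d\ell/2 .$$

It remains to find how many patterns an AC network can produce and how fine a comb it can realize.

## III. Chance-Constrained AC Optimal Power Flow

### A. Formulation

Consider a network with $n$ buses and $m$ lines. Its *size* is $N=n+m$. The vector $x$ collects $d\ge1$ controls, which may be active power set points, voltage set points or participation factors. The set $\mathcal X$ contains all deterministic restrictions and need not be convex.

We use the response model of [1], [8]. After the forecast error $\xi$ and the automatic generation control (AGC) have acted, two quantities are prescribed at each bus:

- the active and reactive injections at a PQ bus;
- the active injection and squared voltage magnitude at a PV bus;
- the real and imaginary parts of the voltage at the slack bus.

In rectangular voltage coordinates $\mathbf v\in\mathbb R^{2n}$, the power flow equations are
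$$F(\mathbf v)=\mathbf b(x,\xi),\tag{4}$$
where $F$ is polynomial of degree at most two and $\mathbf b$ is continuous and affine in $x$.

The limits on generation, squared voltage magnitudes, active line flows and squared line currents take the form
$$h_l(\mathbf v,\xi)\le0,\qquad l\in[M],\quad M\le6N.\tag{5}$$
Each $h_l$ is continuous and is a polynomial of degree at most two in $\mathbf v$. Every voltage magnitude has a finite upper limit.

The pair $(x,\xi)$ is secure if (4) has a solution that satisfies (5). It belongs to $\mathcal S_\eta$ if (4) has a solution with $h_l\le\eta$ for all $l$. In all of our worst-case networks, at most one solution of (4) can satisfy the limits.

### B. Exact limits

**Theorem 3.** *For every AC network, every $\mathbb P$ and every $r>0$,*
$$\mathbb P^S\big[R_{\mathbb P}(\hat X_r)>\epsilon\big]\le e^{-rS+\Gamma},\qquad \Gamma=(d+1)(13N+2\log S+4)+2 .$$
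*With $rS=\log(1/\beta)+\Gamma$, the rule $\hat X_r$ is safe. It is also $\alpha$-efficient if*
$$K\ge\log(1/\beta)+\Gamma+\log(eS).\tag{6}$$

The safety bound holds simultaneously for all feasible points of (2). It therefore covers the output of a local solver or a fixed-point heuristic, provided that the constraint in (2) is checked with exact power flows.

Our main result shows that the term $dN$ is unavoidable. We prove it within each of two classes, in which every bus regulates its voltage magnitude to one.

- **Meshed class.** Planar networks of identical lossless lines, with every angle difference limited to a given $\bar\theta\in(0,1]$.
- **Radial class.** Trees of identical lines with a given impedance angle $\chi\in(0,\pi/2)$.

**Theorem 4.** *Fix either class. There is an $N_0$, depending only on $\bar\theta$ or $\chi$, such that the following holds whenever $N\ge N_0$, $d\le N$ and $S\le2^{N/100}$. The class contains a network of size at most $N$, with at most $d$ controls, on which a safe and $\alpha$-efficient rule exists only if*
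$$K\ge\log(1/\beta)-5\sqrt{\log(1/\beta)}+dN/4000.\tag{7}$$

For these values of $S$, the right-hand side of (6) is at most $\log(1/\beta)+42\,dN$. The sufficient condition for the relative entropy method and the necessary condition for all methods thus have the same order in $dN$ and the same coefficient of $\log(1/\beta)$.

**Corollary 5.** *Let $S^*$ be the least $S$ such that every network of size at most $N$ with at most $d$ controls admits a safe and $\alpha$-efficient rule. Suppose that $N$ is sufficiently large, $d\le N$, $\epsilon-\alpha\ge2^{-N/400}$ and $\log(1/\beta)\le2^{N/400}$. Then*
$$S^*=\Theta\!\left(\frac{\epsilon\,[dN+\log(1/\beta)]}{(\epsilon-\alpha)^2}\right),$$
*with absolute constants, and the relative entropy solution attains this order.*

**Remark 1.** The optimality proved here is minimax and holds at finite $S$. It differs from the almost sure cost comparison stated in [1, Thm. 2], and our proofs use neither of the two main theorems of [1].

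### C. Comparison with the DC model

In the DC model, the limits are linear in $x$. The count (13) in the Appendix then gives $\Pi(T)\le(3MT)^{d+1}$, so Theorem 3 holds with $\Gamma=O(d\log(NS))$.

If the number of generators is proportional to $N$ and $\alpha,\epsilon,\beta$ are fixed, the DC problem therefore needs $O(N\log N)$ samples, while the AC problem needs $\Theta(N^2)$. This separation holds for every $\bar\theta>0$, although the relative error of the DC line law is only $O(\bar\theta^2)$. Taking $\alpha=0$ also shows that no algorithm achieves the convex scenario sample size on all AC networks.

### D. Limits with a tolerance

The worst-case networks violate their limits by extremely small amounts. The next result quantifies the role of precision. Here $\kappa\ge10$.

**Assumption 1.** For all $(x,\xi)\in\mathcal X\times\Xi$:

1. At most one solution of (4) satisfies the limits with tolerance $1/\kappa$.
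2. We have $\|x\|\le\kappa$. Any solution of (4)–(5) has $\|\mathbf v\|\le\kappa$ and $\|DF(\mathbf v)^{-1}\|\le\kappa$.
3. The absolute values of the coefficients of each polynomial $F_i$, $\mathbf b_i(\cdot,\xi)$ and $h_l(\cdot,\xi)$ sum to at most $\kappa$.

**Theorem 6.** *Let $0<\eta\le1/3$.*

*(i) Under Assumption 1, Theorem 3 holds for the risk $R^\eta_{\mathbb P}$, and for safety at tolerance $\eta$, with $\Gamma$ replaced by*
$$\Gamma_\eta=C\,d\,\big[\log(\kappa NS)+\log\log(1/\eta)\big].$$

*(ii) Suppose that $\log(1/\eta)\ge(NS)^{15}$. Then Theorem 4 holds in the meshed class for rules that are safe at tolerance $\eta$, with $dN/4000$ replaced by*
$$c\,d\,\min\{N,\log\log(1/\eta)\}.$$
*The network satisfies Assumption 1 with $\kappa\le N^{C}$.*

In the range of part (ii), Theorems 3 and 6 show that the complexity term for polynomially conditioned networks is exactly of order $d\min\{N,\log\log(1/\eta)\}$. For larger tolerances, it is $O(d\log(NS))$. Thus the quadratic requirement cannot arise on a well-conditioned network at engineering precision.

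## IV. Construction of Worst-Case Networks

We now build combs from transmission lines. In both constructions, the lines have unit impedance magnitude, the cost is zero, and the slack bus provides the entire AGC response. We set
$$L=6\ell,\qquad\delta=\zeta^{30}.$$
Generator $i$ produces $\delta t_i$. The remaining part of each injection depends only on $(w,\varphi)$. Its value at $(0,0)$ is the forecast, and its deviation from that value is $\xi(w,\varphi)$. We take $\Xi$ to be the range of this map. Limits that are not mentioned are set wide enough to be inactive.

### A. Tutorial

Take two buses whose angles differ by $y$. Connect a third bus to both by lossless lines, and inject power $p$ there. If its angle exceeds the mean of the other two by $\gamma$, then
$$p=\sin(\gamma-y/2)+\sin(\gamma+y/2)=2\cos(y/2)\sin\gamma .$$
Hence $\gamma$ is an even function of $y$. The DC model predicts a constant, while the AC model adds a term proportional to $y^2$.

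One more line, carrying a nearly fixed flow, subtracts a constant from the angle. After rescaling, this gadget computes $u\mapsto2u^2-1$, which is the double-angle formula for the cosine. A chain of $L$ gadgets multiplies a phase by $2^L$.

We feed the chain a weighted sum of all $d$ controls, with weights set by the forecast error. One line limit at the end of the chain then depends on $\Theta(L)$ binary digits of every control. All generators share the same chain, so $O(d+L)$ buses create $\Theta(dL)$ bits that must be learned from data.

### B. Meshed network

**Topology.** The slack bus is $B_1$. For $k\in[L]$, stage $k$ consists of the lines
$$A_kC_k,\quad B_kC_k,\quad A_kB_{k+1},\quad B_kB_{k+1},\quad C_kA_{k+1}.$$
A final line joins $A_{L+1}$ and $B_{L+1}$. For each $i\in[d]$, a path $A_1G_iH_iB_1$ contains the generator bus $G_i$.

The size is $5d+8L+3$. The network is planar, since the later stages can be drawn inside the four-cycle $A_kC_kB_kB_{k+1}$ and the generator paths outside the first such cycle. Every line has the current limit that corresponds to the angle difference $\bar\theta$.

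**Weights.** Put $\gamma=\bar\theta/4$, $s(\psi)=2/(2+\cos\psi)$ and $s_0=s(\gamma)$. Choose $\sigma\in(0,1)$, depending only on $\bar\theta$, so that $[s_0/(1+\sigma),\,s_0(1+\sigma)]\subset s([0,2\gamma])$. Define
$$\omega=\frac{s_0}{\cos\gamma+d-ds_0},\qquad\omega_i=\omega(1+\sigma w_i),\qquad D=\frac{\cos\gamma+d}{1+\sum_i\omega_i}.$$
At $w=0$ we have $D\omega_i=s_0$. For general $w$, the ratio $D\omega_i/s_0$ lies between $1/(1+\sigma)$ and $1+\sigma$. We can therefore define $\psi_i\in[0,2\gamma]$ by $s(\psi_i)=D\omega_i$. It follows that
$$\cos\gamma+d-\sum_is(\psi_i)=D.\tag{8}$$
Set $w_0=1/\sigma$ and $\mu=4^{-\ell}\omega\sigma\delta$.

**Scales.** Let $a=\frac14\tan\gamma$ and $a'=1/\cos\gamma+1/\cos2\gamma$. Let $c_k=\cos\gamma$ for $k\le L$, and $c_{L+1}=1$. Define
$$\delta_1=\frac{2^L\mu}{2\pi},\qquad\delta_{k+1}=\frac{a\,\delta_k^2}{2(1+a'c_{k+1})},\qquad\Delta_k=\frac{a\,\delta_k^2\cos2\gamma}{2}.\tag{9}$$

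**Injections.** With $p=2\sin\gamma$ and $q_k=-\sin2\gamma-\Delta_k$, the active injections are:

| $G_i$ | $H_i$ | $A_1$ | $A_{k+1}$ | $B_{k+1}$ | $C_k$ |
|---|---|---|---|---|---|
| $\delta t_i-\sin\psi_i$ | $2\sin\psi_i$ | $D\mu\varphi$ | $q_k$ | $-p$ | $p-q_k$ |

Finally, the active flow on the line $C_LA_{L+1}$ is limited in magnitude to $|q_L|+\delta_{L+1}\cos2\pi\lambda$.

### C. Radial network

Attach leaves $G_1,\dots,G_d$ to the first bus of a path $A_1A_2\cdots A_{L+1}$. The slack bus is $A_{L+1}$. Choose the current limits to correspond to an angle $\bar\theta$ with $\chi<\bar\theta<\min\{2\chi,\pi/2\}$.

A line with angle drop $\theta$ toward the slack bus takes in $\cos\chi-\cos(\theta+\chi)$ and delivers $\cos(\theta-\chi)-\cos\chi$. The intake is nonpositive on $[-\bar\theta,0]$ and increasing on $[0,\bar\theta]$. A positive intake therefore determines $\theta$, and the delivered power is an analytic function $f$ of the intake.

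The derivative of $f$ equals $\sin(\chi-\theta)/\sin(\chi+\theta)$, which decreases from one to zero on $[0,\chi]$. If $p$ is the intake at $\theta=\chi$, then
$$f(p\pm y)=f(p)-ay^2\,(1+O(|y|)),\qquad a=\frac1{2\sin^22\chi}.\tag{10}$$

Define $p_i\in(0,p)$ by $f'(p_i)=(1+w_i)/3$. Set
$$w_0=1,\qquad \mu=4^{-\ell}\delta/3,\qquad \delta_1=2^L\mu/(2\pi),\qquad \delta_{k+1}=a\delta_k^2/2 .$$
The active injections are:

| $G_i$ | $A_1$ | $A_k$, $2\le k\le L$ |
|---|---|---|
| $p_i+\delta t_i$ | $p-\sum_if(p_i)+\mu\varphi$ | $p-f(p)+\delta_k$ |

The slack bus has load $1+f(p)-\delta_{L+1}$ and generation capacity $1+\delta_{L+1}\cos2\pi\lambda$.

### D. Both networks are combs

**Proposition 7.** *There is a constant $C_0$, depending only on the class, such that the following hold whenever $2^\ell\ge C_0d$.*

*(i) The meshed network is an $\ell$-comb at every tolerance $\eta\le2^{-2^{7\ell}}$. It satisfies Assumption 1 with $\kappa$ polynomial in its size.*

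*(ii) The radial network is an $\ell$-comb at tolerance zero.*

The path lines of the radial network operate at angle $\chi$, which is small only for resistive lines. The meshed network works at arbitrarily small angles.

## V. Conclusion

This work determines the worst-case data requirement of joint chance-constrained OPF under the exact AC equations. The findings are:

1. **Optimality of relative entropy.** With $rS=\log(1/\beta)+O(d(N+\log S))$, the relative entropy solution is safe on every AC network, and its sample size is minimax optimal.
2. **Separation from the DC model.** The term $dN$ is necessary for every method, even with identical lossless lines, unit voltages and small angles.
3. **The value of a tolerance.** On well-conditioned networks, a tolerance $\eta$ replaces $N$ by $\log\log(1/\eta)$, up to logarithmic terms.

These are worst-case statements, and we have not optimized the constants. We leave open whether the term $d\log N$ in Theorem 6 is necessary at moderate tolerances.

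## Appendix

### A. Proofs for Section II

We use two classical facts.

- A median of a binomial distribution lies between the floor and the ceiling of its mean [22].
- Draw $S$ items without replacement from a population in which a fraction $p>a$ is marked. The probability of drawing at most $aS$ marked items is at most $e^{-S\,\mathrm{kl}(a\|p)}$ [23, Thms. 1 and 4].

Events that quantify over $x$ are projections of Borel sets, and are therefore measurable after completion.

#### 1) Proof of Lemma 1

(i) If $r>\mathrm{kl}(0\|\epsilon)$, there is no feasible point. Otherwise, let $a\in[0,\epsilon)$ solve $\mathrm{kl}(a\|\epsilon)=r$. The constraint in (2) is then $\hat R(x)\le a$.

Draw $G=2S^2$ further samples, and set $\epsilon'=\lfloor\epsilon G\rfloor/(S+G)$. We have
$$\epsilon-\epsilon'\le\frac{\epsilon S+1}{S+G}\le\frac1{2S}.$$
The derivative of $\mathrm{kl}(a\|\cdot)$ is at most $2$ on $[a,\epsilon]$. If $\epsilon'\le a$, then $rS\le1$ and the claim is trivial. Otherwise, $\mathrm{kl}(a\|\epsilon')\ge r-1/S$.

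Suppose that some $x$ has $\hat R(x)\le a$ and risk greater than $\epsilon$. With conditional probability at least $1/2$, this $x$ violates at least $\lfloor\epsilon G\rfloor$ of the new samples. In that case, some pattern on the $S+G$ samples has a violation fraction of at least $\epsilon'$ but at most $aS$ violations among the first $S$.

Condition on the unordered collection of all samples. There are at most $\Pi(3S^2)$ patterns, and each has this property with probability at most $e^{-S\,\mathrm{kl}(a\|\epsilon')}\le e^{1-rS}$. A union bound proves (i).

(ii) Let $\psi(s)=\mathrm{kl}(\min\{s,\epsilon\}\|\epsilon)$. This function is convex and nonincreasing, and the constraint in (2) reads $\psi(\hat R(x))\ge r$. For $s\le\epsilon$,
$$\psi(0)-\psi(s)=-s\log s-(1-s)\log(1-s)+s\log\frac{\epsilon}{1-\epsilon}\le s\log\frac es .$$
The last expression increases on $(0,1]$, so it bounds $\psi(0)-\psi(s)$ for all $s\le1$. By convexity,
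$$S\,\psi(\alpha+1/S)\ge K-\log(eS)\ge rS .$$
If $R_{\mathbb P}(x)\le\alpha$, then $\hat R(x)\le\alpha+1/S$ with probability at least $1/2$. On this event $x$ is feasible, so $g(\hat X_r)\le g(x)$. ∎

#### 2) Proof of Lemma 2

We regard a rule as a function of samples of $(w,\varphi)$. Let $\mathbb Q$ be the uniform distribution on $[0,1]^{d+1}$. Under $\mathbb Q$, each $z_t$ is uniform modulo one and independent of $w$. Every dispatch therefore has $R^\eta_{\mathbb Q}\ge2(\lambda-\zeta)=\epsilon+2\zeta$.

Put $\epsilon_1=2(\lambda+\zeta)=\epsilon+6\zeta$, which is less than $0.6$ for large $\ell$. For each of the $2^{d\ell}$ points $\tau\in\{0,\zeta,\dots,1-\zeta\}^d$, define $\mathbb P_\tau$ by
$$\frac{d\mathbb P_\tau}{d\mathbb Q}=\begin{cases}\alpha/\epsilon_1,&|z_\tau|_{\mathbb T}<\lambda+\zeta,\\(1-\alpha)/(1-\epsilon_1),&\text{otherwise.}\end{cases}$$
Under $\mathbb P_\tau$, the dispatch $\delta\tau$ has risk at most $\alpha$. The vector $w$ remains uniform and independent of $z_\tau$ modulo one.

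*Only dispatches near $\delta\tau$ are acceptable.* Suppose that $|t_i-\tau_i|\ge\zeta/2$ for some $i$. Condition on $z_\tau$ modulo one and on all $w_j$ with $j\ne i$. Modulo one, $z_t$ is then a constant plus $4^\ell(t_i-\tau_i)w_i$.

This last variable is uniform on an interval of length at least $1/(2\zeta)$. Its density modulo one is thus at least $1-2\zeta$. Consequently,
$$R^\eta_{\mathbb P_\tau}(\delta t)\ge(\epsilon+2\zeta)(1-2\zeta)>\epsilon .$$

Let $E_\tau$ be the event that the rule returns some $\delta t$ with $\|t-\tau\|<\zeta/2$. Efficiency and safety give $\mathbb P^S_\tau(E_\tau)\ge1/2-\beta\ge1/4$. The events $E_\tau$ are disjoint, so safety under $\mathbb Q$ yields a $\tau$ with
$$\mathbb Q^S(E_\tau)\le\beta\,2^{-d\ell}.\tag{11}$$

*Change of measure.* Let $\Lambda=\log(d\mathbb P_\tau/d\mathbb Q)$, and note that $\Lambda\le\log2.5<1$. For $s\le1$,
$$e^{-s}-1+s=s^2\int_0^1(1-u)e^{-us}\,du\ge s^2/e .$$
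Since $\mathbb E_\tau e^{-\Lambda}\le1$, it follows that $\mathbb E_\tau\Lambda^2\le e\,\mathbb E_\tau\Lambda$.

Under $\mathbb P_\tau^S$, the log-likelihood ratio of the $S$ samples thus has mean $K_1=S\,\mathrm{kl}(\alpha\|\epsilon_1)$ and variance at most $eK_1$. By Chebyshev's inequality, it exceeds $K_1+5\sqrt{K_1}$ with probability less than $1/8$. Hence
$$\mathbb Q^S(E_\tau)\ge\tfrac18\exp\big(-K_1-5\sqrt{K_1}\big).\tag{12}$$

Let $B=\log(1/\beta)+d\ell\log2-\log8$. Inequalities (11) and (12) give $K_1+5\sqrt{K_1}\ge B$, and therefore $K_1\ge B-5\sqrt B$. The derivative of $\mathrm{kl}(\alpha\|\cdot)$ is at most $2.5$ on $[\epsilon,\epsilon_1]$, so $K_1\le K+15S\zeta\le K+15$. Finally, $\sqrt B\le\sqrt{\log(1/\beta)}+\sqrt{d\ell}$ and $\log2>1/2$. The claim follows for large $\ell$. ∎

### B. Proofs for Section III

Milnor [24] proved that the real zero set of a polynomial of degree at most $k$ in $q$ variables has at most $k(2k-1)^{q-1}$ connected components. Let $P$ be a polynomial on $\mathbb R^d$ of degree at most $\Delta$, where $\Delta\ge1$. Applying Milnor's bound to $sP(x)=1$ gives
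$$\#\{\text{components of }\{P\ne0\}\}\le(3\Delta)^{d+1}.\tag{13}$$

In particular, a list of inequalities $P_j(x)\le0$ whose degrees sum to at most $\Delta$ has at most $(3\Delta)^{d+1}$ truth patterns. To see this, choose one point for each pattern and a number $\nu>0$ smaller than all positive values of the $P_j$ at these points. The chosen points lie in distinct components of $\{\prod_j(P_j-\nu)\ne0\}$.

We also need a standard quantitative inverse function theorem.

**Lemma 8.** *Let $F$ be holomorphic on the complex unit ball about a real point $\mathbf v_0$, and real at real points. Suppose that $\kappa_0\ge1$, $\|DF(\mathbf v_0)^{-1}\|\le\kappa_0$ and $\|DF(\mathbf v)-DF(\mathbf v_0)\|\le\kappa_0\|\mathbf v-\mathbf v_0\|$ on this ball. For $\|\mathbf e\|<1/(4\kappa_0^3)$, the equation $F(\mathbf v)=F(\mathbf v_0)+\mathbf e$ has a solution with $\|\mathbf v-\mathbf v_0\|\le2\kappa_0\|\mathbf e\|$. This solution is holomorphic in $\mathbf e$ and real for real $\mathbf e$.*

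*Proof.* The map $\mathbf v\mapsto\mathbf v-DF(\mathbf v_0)^{-1}[F(\mathbf v)-F(\mathbf v_0)-\mathbf e]$ has Lipschitz constant $1/2$ on the ball of radius $1/(2\kappa_0^2)$. It moves the center by at most $\kappa_0\|\mathbf e\|$, so it preserves that ball. Its iterates from $\mathbf v_0$ are holomorphic in $\mathbf e$, are real for real $\mathbf e$, and converge uniformly to the required solution. ∎

#### 1) Proof of Theorem 3

By Lemma 1, it suffices to prove
$$\Pi(T)\le\big(18\cdot5^{8N}\,T\big)^{d+1},\tag{14}$$
because $8\log5<13$, $\log54<4$ and $\log(2e)<2$.

Fix $\xi^1,\dots,\xi^T$, and choose one representative decision for each pattern. Let $y=(\mathbf v,s_1,\dots,s_M)\in\mathbb R^k$, where $k=2n+M\le8N$. Define
$$Q_j(x,y)=\sum_i\big(F_i(\mathbf v)-\mathbf b_i(x,\xi^j)\big)^2+\sum_l\big(h_l(\mathbf v,\xi^j)+s_l^2\big)^2 .$$
This polynomial has total degree at most four. The upper voltage limits make it coercive in $y$. Its minimum over $y$ is therefore attained, and is zero exactly when $(x,\xi^j)$ is secure.

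*Deformation.* Choose $\nu_0>0$ so that, at every representative and for every $j$, this minimum is either zero or at least $2\nu_0$. For $\nu>0$, put
$$\tilde Q_j=Q_j+\nu\sum_{i\in[k]}y_i^6,\qquad \phi_j(x)=\min_y\tilde Q_j(x,y).$$
Each $\phi_j$ is continuous on $\mathbb R^d$, since $\tilde Q_j\ge\nu\sum_iy_i^6$. Fix $\nu$ so small that, at the representatives, $\phi_j\le\nu_0$ in the secure case. In the insecure case, $\phi_j\ge2\nu_0$.

*Elimination.* At a minimizer, $y_i^5=-\partial_{y_i}Q_j/(6\nu)$. The right-hand side has total degree at most three in $(x,y)$, so substituting this identity lowers the total degree. By repeated substitution, for each multi-index $\mathbf a\in\{0,\dots,4\}^k$ we obtain an identity
$$\tilde Q_j(x,y)\,y^{\mathbf a}=\sum_{\mathbf a'\in\{0,\dots,4\}^k}W^j_{\mathbf a\mathbf a'}(x)\,y^{\mathbf a'},$$
valid at every minimizer. Here $W^j_{\mathbf a\mathbf a'}$ is a polynomial of degree at most $6+|\mathbf a|-|\mathbf a'|$, and is zero if that number is negative.

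The vector $(y^{\mathbf a})_{\mathbf a}$ has an entry equal to one. It is therefore an eigenvector of $W^j(x)$ with eigenvalue $\phi_j(x)$. Thus $\phi_j(x)$ is a root of
$$P_j(x,\tau)=\det\big(\tau I-W^j(x)\big),$$
which is monic in $\tau$. In each term of the determinant, the differences $|\mathbf a|-|\mathbf a'|$ sum to zero. Hence $P_j$ has degree at most $6\cdot5^k$ in $x$.

*Counting.* Choose $\tau\in(\nu_0,2\nu_0)$ so that no $P_j(\cdot,\tau)$ vanishes at a representative. On each component of $\{\prod_jP_j(\cdot,\tau)\ne0\}$, every $\phi_j-\tau$ is continuous and nonzero, so its sign is constant. Different representatives therefore lie in different components. Applying (13) with $\Delta=6\cdot5^kT$ proves (14). ∎

#### 2) Proof of Theorem 4

Use the networks of Section IV with $\ell=\lceil N/100\rceil$ and $d'=\lceil d/20\rceil$ generators. Their size is at most $5d'+48\ell+3$. For large $N$, this is at most $N$, and $2^\ell\ge\max\{S,C_0d'\}$. Proposition 7 and Lemma 2 give (7), since $d'\ell/2\ge dN/4000$. ∎

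#### 3) Proof of Corollary 5

Let $S_0=\lceil100\,\epsilon\,[dN+\log(1/\beta)]/(\epsilon-\alpha)^2\rceil$. The hypotheses imply $S_0\le2^{N/100}$ for large $N$. By (1), the choice $S=S_0$ gives $K\ge50[dN+\log(1/\beta)]$, so (6) holds. Thus $S^*\le S_0$.

We may now apply Theorem 4 with $\bar\theta=1$ and $S=S^*$. Since $b-5\sqrt b\ge b/2-13$ for $b\ge0$, it gives $S^*\,\mathrm{kl}(\alpha\|\epsilon)\ge c\,[dN+\log(1/\beta)]$ for large $N$. The upper inequality in (1) completes the proof. ∎

#### 4) Proof of Theorem 6

(i) We construct a set $\mathcal S'$ with few patterns such that $\mathcal S\subset\mathcal S'\subset\mathcal S_\eta$. Partition $[-\kappa,\kappa]^d$ into at most $(128\kappa^6+1)^d$ cubes of side at most $s=1/(64\kappa^5)$.

Fix a cube $U$ and an error $\xi$. If the closure of $U$ contains no decision that is secure for $\xi$, exclude all pairs $(x,\xi)$ with $x\in U$ from $\mathcal S'$. Otherwise, let $x_0$ be the lexicographically first such decision and let $\mathbf v_0$ be its secure state. These choices are Borel in $\xi$.

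Lemma 8, with $\kappa_0=2\kappa$, gives a holomorphic solution $\mathbf v(x)$ of (4) for complex $x$ with $\|x-x_0\|\le2s$. It satisfies $\|\mathbf v(x)-\mathbf v_0\|\le1/(8\kappa^3)$. Each $h_l$ is $4\kappa^2$-Lipschitz in this region, so
$$|h_l(\mathbf v(x),\xi)-h_l(\mathbf v_0,\xi)|\le\frac1{2\kappa}.\tag{15}$$
For $x\in U\cap\mathcal X$, the real state $\mathbf v(x)$ thus meets the limits with tolerance $1/\kappa$. By Assumption 1, it is the only state that can be secure.

Let $J=\lceil\log_2(2/\eta)\rceil$, and let $T_l$ be the Taylor polynomial of total degree $J$ of $h_l(\mathbf v(\cdot),\xi)$ at $x_0$. Apply Cauchy's estimate and (15) on the complex disc $\{x_0+u(x-x_0):|u|\le2\}$. This gives
$$|T_l(x)-h_l(\mathbf v(x),\xi)|\le\sum_{j>J}2^{-j}\le\eta/2\qquad\text{for }x\in U .$$
For $x\in U\cap\mathcal X$, put $(x,\xi)$ in $\mathcal S'$ exactly when $T_l(x)\le\eta/2$ for all $l$. Then $\mathcal S\subset\mathcal S'\subset\mathcal S_\eta$.

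By the consequence of (13) noted above, the pattern count of $\mathcal S'$ satisfies
$$\Pi'(T)\le(128\kappa^6+1)^d\,(3TMJ)^{d+1}.$$
A feasible point of (2) remains feasible when $\mathcal S$ is replaced by $\mathcal S'$, and its risk with respect to $\mathcal S'$ is at least $R^\eta_{\mathbb P}$. Lemma 1(i), applied to $\mathcal S'$, gives the probability bound. Lemma 1(ii), applied to $\mathcal S$, gives efficiency.

(ii) Repeat the proof of Theorem 4 with
$$\ell=\min\Big\{\lceil N/100\rceil,\ \big\lfloor\tfrac17\log_2\log_2(1/\eta)\big\rfloor\Big\}.$$
Then $\eta\le2^{-2^{7\ell}}$, and the hypotheses give $2^\ell\ge\min\{2^{N/100},(NS)^2/2\}$. For large $N$, Proposition 7 and Lemma 2 therefore apply. ∎

### C. Proofs for Section IV

Constants in $O(\cdot)$ now depend only on the class. By increasing $C_0$, we may assume that $\ell$ is as large as needed and that $2\pi|z_t|\le8^\ell$.

**Lemma 9.** *Suppose that $u_1=2\pi2^{-L}z_t+O(\zeta^{26})$ and that, for each $k\in[L]$ with $|u_k|\le3/2$,*
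$$u_{k+1}=2u_k^2-1+O(\zeta^{26}).$$
*Then $|u_k|\le3/2$ for all $k$. Moreover,*
$$\begin{aligned}|z_t|_{\mathbb T}\ge\lambda+\zeta&\ \Rightarrow\ u_{L+1}\le\cos2\pi\lambda-7\zeta^2,\\ |z_t|_{\mathbb T}\le\lambda-\zeta&\ \Rightarrow\ u_{L+1}\ge\cos2\pi\lambda+7\zeta^2 .\end{aligned}$$

*Proof.* Let $\bar u_1=2\pi2^{-L}z_t$ and $\bar u_{k+1}=2\bar u_k^2-1$. Then $|\bar u_1|\le\zeta^3$, and all $\bar u_k$ lie in $[-1,1]$. Put $e_k=|u_k-\bar u_k|$. As long as $e_k\le1/2$, we have $e_{k+1}\le5e_k+O(\zeta^{26})$. Since $5^L\le\zeta^{-14}$, induction gives $e_k=O(\zeta^{12})$ for all $k\le L+1$.

The double-angle formula and $L\ge2$ give
$$\bar u_{L+1}=\cos(2^L\arccos\bar u_1)=\cos(2^L\arcsin\bar u_1).$$
Also, $|2^L\arcsin\bar u_1-2\pi z_t|\le2^L|\bar u_1|^3\le\zeta^3$. Hence $|u_{L+1}-\cos2\pi z_t|\le\zeta^2$.

Finally, for $0\le b\le b'\le1/2$,
$$\cos2\pi b-\cos2\pi b'\ge2\sin^2\pi(b'-b)\ge8(b'-b)^2 .$$
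Applying this to $|z_t|_{\mathbb T}$ and $\lambda$ proves both implications. ∎

#### 1) Proof of Proposition 7(i)

*Uniqueness.* Consider a solution that meets the current limits with tolerance $1/10$. The squared current is $2-2\cos\theta_{ij}$, so every principal angle difference satisfies $|\theta_{ij}|<1.2$.

The network can be built from the path $A_1C_1B_1$ by adding pendant lines and paths that close cycles of length at most five. Around each such cycle, the angle differences sum to a multiple of $2\pi$ of magnitude less than $6$, hence to zero. The solution is therefore described by real bus angles with $\theta_{ij}=\theta_i-\theta_j$ and $\theta_{B_1}=0$.

If $\theta$ and $\theta'$ are two such solutions with equal injections, summing the balance equations against $\theta-\theta'$ gives
$$\sum_{\text{lines }ij}(\sin\theta_{ij}-\sin\theta'_{ij})(\theta_{ij}-\theta'_{ij})=0 .$$
The sine is strictly increasing on $[-1.2,1.2]$, so $\theta=\theta'$.

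*Conditioning.* At such a state, the derivative of the active injections with respect to the non-slack angles is a grounded Laplacian with weights at least $\cos1.2$. The entries of its inverse are bounded by effective resistances, which are $O(n)$. The inverse thus has norm $O(n^2)$.

In polar coordinates, the full Jacobian of (4) is block triangular. Its diagonal blocks are this Laplacian and multiples of the identity, and its other blocks have norm $O(n)$. At unit voltages, passing to rectangular coordinates is a rotation at each bus. Hence $\|DF^{-1}\|=O(n^3)$. The coefficient sums and the inactive limits can be taken to be $O(n)$. All these constants are absolute, so Assumption 1 holds with $\kappa\le Cn^3$.

*Existence.* Consider the reference angles
$$\theta_{A_k}=\theta_{B_k}=-(k-1)\gamma,\qquad\theta_{C_k}=-(k-2)\gamma,\qquad\theta_{G_i}=0,\qquad\theta_{H_i}=\psi_i .$$
They solve the power flow equations when the terms $\delta t_i$, $D\mu\varphi$ and $\Delta_k$ are removed from the injections.

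We have $D=\Theta(d)$ and $\omega=\Theta(1/d)$. It follows that $\delta\le\delta_1=O(\zeta^{26})$ and that all the removed terms are $O(\delta)$. Also $n\le2^\ell$. Apply Lemma 8 to the map from non-slack angles to injections, with $\kappa_0=O(4^\ell)$. It gives an exact solution whose angles are within $O(\rho)$ of the reference, where
$$\rho=4^\ell\delta=\zeta^{28}.$$
Its line angles are at most $2\gamma+O(\rho)<\bar\theta$. By uniqueness, security is decided by the flow on $C_LA_{L+1}$ in this solution.

*Exact equations for a stage.* Let $y_k=\theta_{A_k}-\theta_{B_k}$. Let $\gamma_k$ and $\gamma_k'$ be the angles of $C_k$ and $B_{k+1}$ measured from $(\theta_{A_k}+\theta_{B_k})/2$. Then $y_k=O(\rho)$, $\gamma_k=\gamma+O(\rho)$ and $\gamma_k'=-\gamma+O(\rho)$.

The buses $C_j,A_{j+1},B_{j+1}$ with $j\ge k$ have total injection zero. They are joined to the rest of the network only by the first four lines of stage $k$. Therefore
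$$2\cos(y_k/2)\,(\sin\gamma_k+\sin\gamma_k')=0,$$
which gives $\gamma_k'=-\gamma_k$. The flow from $A_k$ into stage $k$ is then
$$I_k=\sin(y_k/2-\gamma_k)+\sin(y_k/2+\gamma_k)=2\sin(y_k/2)\cos\gamma_k .$$
Set $I_{L+1}=\sin y_{L+1}$. For all $k\le L+1$,
$$I_k=c_k\,y_k\,(1+O(\rho)).\tag{16}$$

The balances at $A_{k+1}$ and $C_k$ give
$$\sin(\theta_{A_{k+1}}-\theta_{C_k})=q_k-I_{k+1},\qquad2\cos(y_k/2)\sin\gamma_k=p-I_{k+1}.\tag{17}$$
Since $y_{k+1}=2\gamma_k+\theta_{A_{k+1}}-\theta_{C_k}$, we obtain the exact relation $y_{k+1}=\Phi(y_k^2,I_{k+1},\Delta_k)$, where
$$\Phi(Y,I,\Delta)=2\arcsin\frac{p-I}{2\cos(\sqrt Y/2)}-\arcsin(\sin2\gamma+\Delta+I).$$

*Each stage folds.* The function $\Phi$ is analytic near the origin and vanishes there. Its gradient at the origin is $(a,\,-a',\,-1/\cos2\gamma)$. All three arguments are $O(\rho)$, so the mean value theorem and (16) give
$$(1+a'c_{k+1})\,y_{k+1}=a\,y_k^2\,(1+O(\rho))-\frac{\Delta_k}{\cos2\gamma}\,(1+O(\rho)).$$
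The errors here are relative, so the estimate remains useful although the later $y_k$ are far smaller than $\rho$. With $u_k=y_k/\delta_k$, the choices in (9) yield
$$u_{k+1}=2u_k^2\,(1+O(\rho))-1+O(\rho).\tag{18}$$

*The input.* Note that $\theta_{A_1}=y_1$. Expanding the balances at $H_i$ and $G_i$ about the reference gives
$$\theta_{H_i}-\psi_i=\tfrac12\theta_{G_i}+O(\rho^2),\qquad\theta_{G_i}=s(\psi_i)\,(y_1+\delta t_i)+O(\rho^2).$$
By (16), the balance at $A_1$ is
$$(d+\cos\gamma)\,y_1-\sum_i\theta_{G_i}=D\mu\varphi+O(d\rho^2).$$
Using (8), $s(\psi_i)=D\omega_i$ and $D=\Theta(d)$, we find
$$y_1=\mu\varphi+\delta\sum_i\omega_it_i+O(\rho^2)=\mu z_t+O(\rho^2).$$
Since $\rho^2/\delta_1\le\zeta^{26}$, it follows that $u_1=2\pi2^{-L}z_t+O(\zeta^{26})$. Together with (18), this verifies the hypotheses of Lemma 9.

*The line limit.* By (17) and $q_L<0$, the magnitude of the flow on $C_LA_{L+1}$ is
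$$|q_L|+\sin y_{L+1}=|q_L|+\delta_{L+1}u_{L+1}+O(\delta_{L+1}^3).$$
Lemma 9 shows that the limit holds when $|z_t|_{\mathbb T}\ge\lambda+\zeta$. It also shows that the limit is exceeded by more than $\delta_{L+1}\zeta^2$ when $|z_t|_{\mathbb T}\le\lambda-\zeta$.

For large $\ell$, (9) gives $\delta_{k+1}\ge\zeta\delta_k^2$. Hence $\zeta\delta_{L+1}\ge(\zeta\delta_1)^{2^L}\ge\zeta^{31\cdot2^L}$, and
$$\delta_{L+1}\zeta^2\ge2^{-32\ell\,2^{6\ell}}\ge2^{-2^{7\ell}}.$$
The network is therefore an $\ell$-comb at the stated tolerances. ∎

#### 2) Proof of Proposition 7(ii)

We solve the network from the leaves to the slack bus. Each leaf line has positive intake $p_i+\delta t_i$. By the choice of $p_i$, the line leaving $A_1$ has intake $p+y_1$, where
$$y_1=\mu\varphi+\sum_i\big[f(p_i+\delta t_i)-f(p_i)\big]=\mu z_t+O(d\delta^2).$$

For $2\le k\le L$, write the intake of the line leaving $A_k$ as $p-y_k$. Write the output of the slack generator as $1+y_{L+1}$. As long as $y_k$ is small, (10) and the balance at $A_{k+1}$ give
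$$y_{k+1}=a\,y_k^2\,(1+O(|y_k|))-\delta_{k+1}.$$

Put $u_k=y_k/\delta_k$. We have $\delta_k\le\delta_1\le\zeta^{26}$ and $d\delta^2/\delta_1=O(\zeta^{26})$, so the hypotheses of Lemma 9 hold. Its induction keeps every $|u_k|\le3/2$. All intakes are thus positive, and all line angles are at most $\chi+O(\zeta^{26})<\bar\theta$. The solution therefore exists and is the only one within the current limits.

This solution is secure exactly when the slack generator respects its capacity, that is, when $u_{L+1}\le\cos2\pi\lambda$. Lemma 9 now gives both implications of Definition 2. ∎
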